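# Sharp Error Rates for High-Dimensional Simulation Metamodeling with a Limited Number of Design Points per Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moving Least Squares (MLS) metamodels cope with large simulation experiments by using the output at only a few design points for each prediction. Salemi, Nelson and Staum gave an error bound and fixed-dimension consistency conditions for such a metamodel. We determine the best accuracy possible under this restriction. The experiment has $n$ design points in $[0,1]^d$, chosen before any output is seen, with $R$ replications of bounded variance at each. A prediction may use the output at $m$ of them, where $8d\le m\le n$. For response surfaces whose Hessian is bounded in mean square, we find the minimax integrated squared error up to absolute constants, simultaneously in $d$, $n$, $m$ and $R$. A local linear fit with a sampled residual correction attains this error on an independent uniform design. The lower bound allows nonlinear predictors that select their $m$ points adaptively. We also give a pointwise bound in fixed dimension, and necessary and sufficient conditions for consistency in fixed and in growing dimension.

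## 1 Introduction

A simulation metamodel is built from runs made in advance and is then queried at scenarios that were never simulated. When a scenario has many factors, the experiment must be large, and it is attractive to base each prediction on a small part of it. Salemi et al. [2016] do this with Moving Least Squares (MLS) regression. Their largest example has 75 factors and 250,000 design points, and they cap the prediction window at about 2,000 points. This raises the question of how much accuracy such a cap must cost.

Salemi et al. [2016] bound the expected squared error in terms of the regression weights (their Theorem 5.1). They also state conditions for consistency at an interior point in fixed dimension (their Theorems 5.2–5.4). Under a fixed cap, the condition is that the average number of replications per design point diverges. These results provide no rate, do not say how the cap should depend on the dimension, and do not compare MLS with other predictors that obey the same cap.

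In fixed dimension, rates are well understood. Stone [1982] found the optimal rates for nonparametric regression, and Ruppert and Wand [1994] derived the bias and variance of local linear regression. For noiseless random samples, Krieg and Sonnleitner [2020] proved optimal approximation rates for Sobolev functions, and Tapiro-Moshe et al. [2026] proved rates for MLS and its derivatives. Allison et al. [2026] proved consistency and rates for Gaussian process prediction from $m$ nearest neighbors. Backurs et al. [2020] bounded the number of labels needed per prediction for Lipschitz functions. These works do not determine the dependence on the dimension, which is decisive when $d=75$ and $n^{-4/d}$ is about $1/2$.

Sharp dependence on the dimension is known for methods that use all of the data. Kühn et al. [2016] determined the approximation numbers of periodic Sobolev classes with constants independent of $d$. Krieg [2019] showed that noiseless random function values attain them. Biau [2026] obtained minimax rates with universal constants for regression on the Boolean cube. None of these limits the output used for a prediction.

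In this paper, we determine the minimax integrated squared error as a joint function of the dimension $d$, the number of design points $n$, the cap $m\ge 8d$ and the number of replications $R$. We assume that the Hessian has root mean square Frobenius norm at most $L$ and that the design is not sequential. For a noiseless simulation, the error is within absolute constants of

$$
L^2\,n^{-4/d}\left(\frac{\log(2+d/\log n)}{\min\{d,\log m\}}\right)^2. \tag{1}
$$

Noise acts by thinning $n$ and $m$ by a common factor (Theorem 5.2). For $m=n$, expression (1) agrees with the rate of Kühn et al. [2016] and Krieg [2019]. To our knowledge, the dependence on $m$ and its interaction with the dimension and the noise are new, in both the upper and the lower bound.

Our upper bounds concern a corrected local linear predictor on an independent uniform design. We do not claim that the plug-in predictor of Salemi et al. [2016] attains them. The lower bound applies to their procedure when replications are allocated equally, with $m$ counting every design point whose output it consults. The cap restricts access to outputs. It does not restrict computations involving only the design locations.

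Section 2 formulates the problem. Section 3 describes the two smoothers that are combined in the procedure of Section 4. Section 5 states the results, and Section 6 specifies the parameters. All proofs are in the appendix.

## 2 Experiment Design

The design space is $\mathbb X=[0,1]^d$ and the response surface is $y\in C^2(\mathbb X)$. A *design* is a deterministic or random vector $(\mathbf x_1,\dots,\mathbf x_n)\in\mathbb X^n$ chosen before the simulation is run. In the *uniform design*, the points are independent and uniform on $\mathbb X$.

We make $R$ replications at each design point. Given the design, all replications are independent. The law of a replication at $\mathbf x$ depends only on $\mathbf x$, and it has mean $y(\mathbf x)$ and variance at most $\sigma^2$. The sample average $\bar Y_i$ at $\mathbf x_i$ therefore has variance at most

$$\tau^2=\sigma^2/R.$$

The variance may change over $\mathbb X$, and no higher moments are assumed.

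An *$m$-point predictor* is given the prediction point, all design locations and independent random numbers. It reads the replications at no more than $m$ design points and returns a number. Each choice of a point may depend on the outputs already read. It has no other access to the outputs, so precomputed summaries of them are excluded. Throughout the paper,

$$n\ge m\ge 8d.$$

For comparison, Salemi et al. [2016] require about $6d+1$ or more points in each window.

For $L>0$, define

$$
\mathcal F_L=\Big\{y\in C^2(\mathbb X):\int_{\mathbb X}\|\nabla^2y\|_F^2\le L^2\Big\},\qquad
\mathcal R=\inf\ \sup\ \mathrm E\int_{\mathbb X}(\hat y-y)^2 ,
$$

where $\|\cdot\|_F$ is the Frobenius norm. The infimum is over designs and $m$-point predictors. The supremum is over $y\in\mathcal F_L$ and output laws as above. The linear part of $y$ is unrestricted, and no sparsity is assumed.

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, while $C_d$ may depend on $d$. The symbol $\asymp$ means equality up to absolute constants. Logarithms are natural.

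## 3 Local Smoothing Approaches

We describe both smoothers on a window rescaled to $[-1,1]^d$. Let $\nu$ be the uniform probability measure on this cube and $\|\cdot\|$ the norm of $L^2(\nu)$.

### 3.1 Local Linear Least Squares

MLS regression [Lancaster and Salkauskas, 1981] fits a polynomial to the outputs in a window. A linear fit needs only $O(d)$ points and is exact for linear surfaces. A fit of degree $k$ has smaller bias but needs at least $\binom{d+k}{k}$ points. When $d=75$, even $k=2$ exceeds a cap of 2,000. We therefore use least squares only for the linear part.

### 3.2 Extrapolated Kernel Smoothing

Let $P_j$ be the Legendre polynomials. For $0\le r\le 1/2$, define the product Poisson kernel

$$
p_r(\mathbf z,\mathbf z')=\prod_{i=1}^d\sum_{j\ge0}(2j+1)r^jP_j(z_i)P_j(z_i').
$$

Given an integer $k\ge1$ and $0<\rho\le1/2$, let $r_l=l\rho/k$ for $l=0,\dots,k$, and set

$$
\mathrm K=\sum_{l=0}^k c_l\,p_{r_l},\qquad c_l=\prod_{j\ne l}\frac{1-r_j}{r_l-r_j},\qquad A=(2e/\rho)^k. \tag{2}
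$$

Thus $\mathrm K$ extrapolates $p_r$ to $r=1$, where there would be no smoothing. It reproduces every polynomial of total degree at most $k$, and its absolute integral is at most $A$ (Lemma A.1). The bound $A$ does not involve $d$, so an average with weights $\mathrm K$ can be approximated by sampling a small number of its terms.

Extrapolating over bandwidths is an established way to reduce bias [Schucany and Sommers, 1977, Okuno and Shimodaira, 2020]. Approximate inversion of a noise operator with controlled coefficients appears in Moitra and Saks [2013]. The sampling step is Maurey's method [Pisier, 1981], and Monte Carlo correction of a preliminary approximation is used by Krieg [2019].

## 4 Corrected Local Least Squares Procedure

The parameters are $k$, $\rho$ and side lengths $h_1,\dots,h_d\in\{1,\frac12,\frac14,\dots\}$. Write $|\mathbf h|=\prod_i h_i$. We require that $|\mathbf h|=1$ or $n|\mathbf h|\ge32d$. Set

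$$
N_0=6d+1,\qquad T=\max\{8d,\lfloor n|\mathbf h|/4\rfloor\},\qquad N=T-N_0,\qquad M=m-N_0 .
$$

Then $T\le n$, $N\ge n|\mathbf h|/64$ and $M\ge m/8$. For $l=0,1,\dots$, partition $\mathbb X$ into the grid of *level-$l$ boxes* with sides $\min\{1,2^lh_i\}$. The last level consists of $\mathbb X$ alone.

For each prediction point $\mathbf x_0$:

1. **Window.** Take the box of lowest level that contains $\mathbf x_0$ and at least $T$ design points. Keep its first $T$ design points in index order. Rescale the box to $[-1,1]^d$, and let $\mathbf z$ be the image of $\mathbf x_0$.

2. **Linear fit.** Fit a linear polynomial $\hat\ell$ by least squares to the sample averages at the first $N_0$ of these points.

3. **Weights.** Denote the other $N$ rescaled points by $\mathbf Z_1,\dots,\mathbf Z_N$. Compute $w_i=\mathrm K(\mathbf z,\mathbf Z_i)/N$. Draw indices $I_1,\dots,I_M$ independently, with probabilities $|w_i|/\|\mathbf w\|_1$.

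4. **Correction.** Let $D_i$ be the sample average at $\mathbf Z_i$ minus $\hat\ell(\mathbf Z_i)$. Return
$$
\hat y(\mathbf x_0)=\hat\ell(\mathbf z)+\frac{\|\mathbf w\|_1}{M}\sum_{j=1}^M\operatorname{sign}(w_{I_j})D_{I_j}.
$$

If $\mathbf w=\mathbf 0$, the correction is zero. Steps 1 and 3 use no outputs, so $\hat y$ is an $m$-point predictor. Like MLS, it is linear in the outputs and reproduces linear polynomials exactly.

## 5 Error Analysis

We first bound the error for arbitrary parameters. We then identify the minimax error and derive conditions for consistency.

### 5.1 Approximation Error

**Theorem 5.1.** *Under the uniform design, for every $y\in C^2(\mathbb X)$ and all parameters allowed in Section 4,*

$$
\mathrm E\int_{\mathbb X}(\hat y-y)^2\le C\left\{\frac{B_{\mathbf h}^2}{k^2}+W\,(B_{\mathbf h}^2+\tau^2)\right\},
$$

*where*

$$
B_{\mathbf h}^2=\sum_{i,j=1}^d h_i^2h_j^2\int_{\mathbb X}(\partial_i\partial_jy)^2,\qquad
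W=A^2\left(\frac1m+\frac{e^{4\rho^2d}}{n|\mathbf h|}\right).
$$

The bound of Salemi et al. [2016] holds at a point, conditionally on the design, and contains regression weights that remain to be controlled. Theorem 5.1 is an integrated bound with no such weights. The scaled second derivatives enter through a sum of squares rather than a squared sum, and the leading term is divided by $k^2$.

To state the main result, define for $u\ge v\ge1$

$$
a(u)=2+\frac d{\log(eu)},\qquad \lambda(v)=\min\{d,\log(ev)\},\qquad
\Phi(u,v)=u^{-4/d}\left(\frac{\log a(u)}{\lambda(v)}\right)^2,
$$

and let

$$
\theta_0=\frac1m\left(1+\frac d{\log(en/m)}\right)\le\frac14 .
$$

For $\theta\in[\theta_0,1]$, let $\hat y_\theta$ be the predictor with the parameters given in Section 6.

**Theorem 5.2.** *For all $d\ge1$, $n\ge m\ge8d$, $R\ge1$, $L>0$ and $\sigma\ge0$,*

$$
\mathcal R\asymp\min_{\theta_0\le\theta\le1}\left\{L^2\,\Phi(n\theta,m\theta)+\frac{\sigma^2}{R}\,\theta\right\}. \tag{3}
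$$

*The upper bound is attained under the uniform design by $\hat y_\theta$, with $\theta$ a minimizer. The lower bound already holds for Gaussian replications with variance $\sigma^2$.*

Informally, $1/\theta$ design points are spent on averaging out the noise for each effective observation. This leaves $n\theta$ effective design points and an effective cap of $m\theta$. The floor $\tau^2\theta_0$ is the cost of the unknown linear part.

When $\sigma=0$, the minimum is at $\theta=1$ and we obtain (1). In particular, the noiseless error is of order $L^2n^{-4/d}/\log^2m$ whenever $m\le e^d\le n$. Also without noise, a cap $m\ge\max\{8d,n^\epsilon\}$ with $0<\epsilon\le1$ costs at most a factor $C/\epsilon^2$ relative to using all outputs, in every dimension.

### 5.2 Consistency Results

We now consider sequences of experiments with $L>0$ and $\sigma>0$ fixed. The first result concerns individual prediction points, including those on the boundary.

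**Theorem 5.3.** *Under the uniform design, for every $y\in C^2(\mathbb X)$ and $\theta\in[\theta_0,1]$,*

$$
\sup_{\mathbf x_0\in\mathbb X}\mathrm E\big(\hat y_\theta(\mathbf x_0)-y(\mathbf x_0)\big)^2
\le C_d\Big\{(n\theta)^{-4/d}\sup_{\mathbb X}\|\nabla^2y\|_F^2+\tau^2\theta\Big\}. \tag{4}
$$

*Let $d$ be fixed and $n\to\infty$. If $mR\to\infty$, this bound tends to zero for $\theta=\max\{\theta_0,n^{-1/2}\}$. Conversely, suppose that some designs and $m$-point predictors are consistent in probability at one point, for every constant surface with Gaussian replications of variance $\sigma^2$. Then $mR\to\infty$.*

The single condition $mR\to\infty$ covers the three regimes of Salemi et al. [2016]: diverging replications, bounded replications without a cap, and a fixed cap. In the last regime, their necessary condition holds for every predictor.

When the dimension grows, the condition changes.

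**Theorem 5.4.** *Let $d\to\infty$, with $n\ge m\ge8d$ and $R$ depending on $d$. Then $\mathcal R\to0$ if and only if*

$$
\frac{\log m}{\log(2+d/\log n)}\to\infty
\qquad\text{and}\qquad
\frac{mR\log(en/m)}{d}\to\infty .
$$

For example, if $\log n\ge d^{1-o(1)}$, then $8d$ points per prediction and one replication suffice. If $\log n\le d^\beta$ for a fixed $\beta<1$, no cap that is polynomial in $d$ suffices, however many replications are made.

## 6 Parameter Selection

Given $\theta\in[\theta_0,1]$, put $u=n\theta$ and $v=m\theta$.

**Window size.** Let $j$ be the largest nonnegative integer with $u2^{-jd}\ge32^d$, and let $j=0$ if there is none. Set $h_1=\dots=h_d=h=2^{-j}$. If $j\ge1$, then $nh^d\ge32^d\ge32d$, as Section 4 requires. In all cases,

$$
h\le64u^{-1/d},\qquad uh^d\ge\min\{u,32^d\}. \tag{5}
$$

**Kernel.** Set

$$
\rho^2=\frac{\lambda(u)}{8d},\qquad k=\left\lfloor\frac{\lambda(v)}{8\log(2e/\rho)}\right\rfloor. \tag{6}
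$$

If this gives $k=0$, use instead

$$
\rho^2=\frac{\lambda(n/m)}{8d},\qquad k=1. \tag{7}
$$

The minimizing $\theta$ in (3) depends on $L$ and $\tau$ through their ratio. Misspecifying this ratio by a bounded factor changes the error bound by a bounded factor. The consistent choice in Theorem 5.3 needs neither quantity.

## 7 Conclusion and Future Research

For nonsequential designs with equal replications and a cap of at least $8d$ points, we determined the minimax integrated error over $\mathcal F_L$ up to absolute constants. The constants have not been optimized, and we have not tested the procedure numerically. Open problems include choosing $\theta$ from the data within the cap, obtaining sharp rates for anisotropic classes, and extending the upper bounds to scrambled Sobol designs.

## A Appendix

### A.1 Lemmas for the Upper Bounds

Let $\varphi_\alpha(\mathbf z)=\prod_i\sqrt{2\alpha_i+1}\,P_{\alpha_i}(z_i)$. These functions form an orthonormal basis of $L^2(\nu)$, and we write $f_\alpha$ for the coefficients of $f$. Define

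$$
\mathcal Kf(\mathbf z)=\int\mathrm K(\mathbf z,\cdot)f\,d\nu,\qquad S(f)^2=\int\|\nabla^2f\|_F^2\,d\nu .
$$

**Lemma A.1.** *The kernel $\mathrm K$ is symmetric, and for every $\mathbf z$,*

$$
\int|\mathrm K(\mathbf z,\cdot)|\,d\nu\le A,\qquad \int\mathrm K(\mathbf z,\cdot)^2\,d\nu\le A^2e^{4\rho^2d}.
$$

*The operator $\mathcal K$ fixes polynomials of degree at most $k$. For $f\in C^2([-1,1]^d)$,*

$$
\|f-\mathcal Kf\|^2\le\sum_{|\alpha|>k}f_\alpha^2\le S(f)^2/k^2. \tag{8}
$$

*Proof.* The classical identities

$$
\sum_{j\ge0}(2j+1)r^jP_j(t)=\frac{1-r^2}{(1-2rt+r^2)^{3/2}},
$$

$$
P_j(s)P_j(t)=\frac1\pi\int_0^\pi P_j\big(st+\sqrt{(1-s^2)(1-t^2)}\cos\phi\big)\,d\phi
$$

show that $p_r\ge0$. Orthogonality gives $\int p_r(\mathbf z,\cdot)\,d\nu=1$. Together with $|P_j|\le1$, it also gives

$$
\int p_r(\mathbf z,\cdot)^2d\nu\le\Big(\sum_j(2j+1)r^{2j}\Big)^d=\Big(\frac{1+r^2}{(1-r^2)^2}\Big)^d\le e^{4r^2d}.
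$$

Both kernel bounds now follow from

$$
\sum_l|c_l|\le\sum_l\frac{(k/\rho)^k}{l!\,(k-l)!}=\frac{(2k/\rho)^k}{k!}\le A .
$$

We have $\mathcal K\varphi_\alpha=\mu_{|\alpha|}\varphi_\alpha$, where $\mu_j=\sum_lc_lr_l^j$. Lagrange interpolation gives $\mu_j=1$ for $j\le k$. For $j>k$, the divided-difference form of the interpolation remainder gives

$$
1-\mu_j=\prod_{l=0}^k(1-r_l)\sum_{i=0}^{j-k-1}H_i(r_0,\dots,r_k),
$$

where $H_i$ is the complete homogeneous symmetric polynomial of degree $i$. These terms are nonnegative, and $\sum_{i\ge0}H_i=\prod_l(1-r_l)^{-1}$. Hence $0\le\mu_j\le1$, which proves the first inequality in (8).

For the second, put $\Lambda_\alpha=\sum_i\alpha_i(\alpha_i+1)\ge2|\alpha|$. If $f$ is a polynomial, the orthogonality relations for the first and second derivatives of Legendre polynomials give

$$
\sum_\alpha\Lambda_\alpha(\Lambda_\alpha-2)f_\alpha^2
=\sum_{i,j}\int(1-z_i^2)(1-z_j^2)(\partial_i\partial_jf)^2d\nu\le S(f)^2 .
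$$

Every factor $\Lambda_\alpha(\Lambda_\alpha-2)$ is nonnegative, and it is at least $4k(k+1)$ when $|\alpha|>k$. Density of polynomials in $C^2([-1,1]^d)$ completes the proof. □

The next lemma is of a standard type; see Mourtada [2022] for general results on random-design least squares. We include a proof for our sample size.

**Lemma A.2.** *Let $\hat\ell$ be the linear least squares fit to sample averages with mean function $f$ at $N_0=6d+1$ independent points with law $\nu$. Let $\ell$ be the best linear approximation of $f$ in $L^2(\nu)$. Then*

$$\mathrm E\|f-\hat\ell\|^2\le C(\|f-\ell\|^2+\tau^2).$$

*Proof.* Let $\boldsymbol\Psi$ have $q=6d$ independent rows $(1,\sqrt3\,\mathbf Z^\top)$ with $\mathbf Z\sim\nu$. Denote its extreme singular values by $s_{\min}$ and $s_{\max}$. The rows have identity second-moment matrix and sub-Gaussian norm bounded by an absolute constant. We use two published facts:

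- An affine function $V$ of a uniform point in a convex body, with $\mathrm EV^2=1$, satisfies $P(|V|\le t)\le Ct$ [Carbery and Wright, 2001].
- For such rows, $P(s_{\max}>\sqrt q+C\sqrt{d+1}+t)\le2e^{-ct^2}$ [Vershynin, 2012, Theorem 5.39].

The first fact gives $\mathrm Ee^{-V^2/\epsilon^2}\le C\epsilon$. By Markov's inequality, $P(\|\boldsymbol\Psi\boldsymbol\beta\|_2\le2\epsilon\sqrt q)\le(C\epsilon)^q$ for each unit vector $\boldsymbol\beta$.

Since $d+1\le q/3$, the unit sphere has an $\epsilon^{5/4}$-net of size at most $(3\epsilon^{-5/4})^{q/3}$. If $s_{\min}\le\epsilon\sqrt q$ and $s_{\max}\le\epsilon^{-1/4}\sqrt q$, some net point has $\|\boldsymbol\Psi\boldsymbol\beta\|_2\le2\epsilon\sqrt q$. As $q\ge6$, for $\epsilon$ below an absolute constant we obtain

$$
P(s_{\min}\le\epsilon\sqrt q)\le(C\epsilon^{7/12})^q+2e^{-c/\sqrt\epsilon}\le C\epsilon^{7/2}.
$$

Integration gives $\mathrm Es_{\min}^{-2}\le C/q$.

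Let $e_i$ be the $i$th sample average minus the value of $\ell$ there. Let $s_i$ be the smallest singular value of the regression matrix with row $i$ deleted. Deleting a row cannot increase the smallest singular value, so

$$\|\hat\ell-\ell\|^2\le\sum_{i=1}^{N_0}e_i^2/s_i^2 .$$

For each $i$, the variables $e_i$ and $s_i$ are independent, and $\mathrm Ee_i^2\le\|f-\ell\|^2+\tau^2$. Taking expectations proves the lemma. □

**Lemma A.3.** *Apply Steps 2–4 to $T$ independent points with law $\nu$ and a mean function $f\in C^2([-1,1]^d)$. The mean squared error $\mathcal E(\mathbf z)$ satisfies*

$$
\int\mathcal E\,d\nu\le S(f)^2/k^2+CW\big(S(f)^2+\tau^2\big), \tag{9}
$$

$$
\mathcal E(\mathbf z)\le(1+A)^2\|f\|_\infty^2+CdW\big(\|f\|_\infty^2+\tau^2\big). \tag{10}
$$

*In (10), any linear polynomial may first be subtracted from $f$.*

*Proof.* Condition on the data used in Step 2, and put $g=f-\hat\ell$ and $\gamma=g^2+\tau^2$. The pairs $(\mathbf Z_i,D_i)$ are independent and identically distributed, with $\mathrm E(D_i\mid\mathbf Z_i)=g(\mathbf Z_i)$ and $\mathrm E(D_i^2\mid\mathbf Z_i)\le\gamma(\mathbf Z_i)$.

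Given these pairs, the correction has mean $\sum_iw_iD_i$ and variance at most $M^{-1}\sum_{i,j}|w_j||w_i|D_i^2$. Averaging over the pairs, the predictor has mean

$$\hat\ell(\mathbf z)+\mathcal Kg(\mathbf z)=\mathcal Kf(\mathbf z).$$

Separating the terms $i=j$ and $i\ne j$ shows that its variance is at most

$$
\frac2N\int\mathrm K(\mathbf z,\cdot)^2\gamma\,d\nu+\frac AM\int|\mathrm K(\mathbf z,\cdot)|\,\gamma\,d\nu. \tag{11}
$$

By Lemma A.1 and symmetry, the integral of (11) over $\mathbf z$ is at most $CW(\|g\|^2+\tau^2)$. Lemma A.2 and (8) with $k=1$ give $\mathrm E\|g\|^2\le C(S(f)^2+\tau^2)$. Adding the squared bias from (8) proves (9).

At a single point, the absolute bias is at most $(1+A)\|f\|_\infty$, and (11) is at most $CW\|\gamma\|_\infty$. We have $\|\hat\ell\|_\infty^2\le(1+3d)\|\hat\ell\|^2$, so Lemma A.2 gives $\mathrm E\|\gamma\|_\infty\le Cd(\|f\|_\infty^2+\tau^2)$. This proves (10).

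Finally, adding a linear polynomial to the outputs adds it to $\hat\ell$ and leaves the residuals unchanged. It therefore leaves the error unchanged. □

### A.2 Lemmas for the Lower Bound

For a centered Gaussian process $G$ and a fixed design, define

$$
\mathcal V_G(\mathbf x)=\min_{\mathbf w}\Big\{\mathrm{Var}\Big(G(\mathbf x)-\sum_iw_iG(\mathbf x_i)\Big)+\tau^2\|\mathbf w\|_2^2\Big\},
$$

where $\mathbf w\in\mathbb R^n$ has at most $m$ nonzero entries. The first lemma uses the familiar fact that adaptive sampling does not help against a Gaussian prior [Traub et al., 1988].

**Lemma A.4.** *Suppose that $G$ has $C^2$ paths and $\mathrm E\int_{\mathbb X}\|\nabla^2G\|_F^2\le L^2/10$. If, for every fixed design, $\mathcal V_G\ge s$ on a set of volume at least $1/2$, then $\mathcal R\ge cs$.*

*Proof.* Take $y=G$, independent of the design, with Gaussian replications of variance $\sigma^2$. Fix the design, the predictor's random numbers and a point $\mathbf x$ in the stated set.

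Each choice of a design point is a function of the outputs already read. By induction, the conditional law of $G$ after each reading is the same as if the points read had been fixed in advance. Sample averages are sufficient, so the final conditional law of $G(\mathbf x)$ is Gaussian with variance at least $s$. Hence $|\hat y(\mathbf x)-G(\mathbf x)|\ge\sqrt s/10$ with probability at least $0.9$.

By Markov's inequality, $P(G\in\mathcal F_L)\ge0.9$. Therefore

$$\mathrm E\big[(\hat y(\mathbf x)-G(\mathbf x))^2\,\mathbb I\{G\in\mathcal F_L\}\big]\ge0.008\,s .$$

Integrating over $\mathbf x$, the design and the random numbers proves the claim. □

If $\boldsymbol\omega$ is a symmetric random vector, then $\kappa(\mathbf t)=\mathrm E\cos(\boldsymbol\omega^\top\mathbf t)$ is a stationary covariance. Its power $\kappa^k$ corresponds to a sum of $k$ independent copies of $\boldsymbol\omega$. A smooth Gaussian process with covariance $\kappa^k$ therefore satisfies

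$$
\mathrm E\|\nabla^2G(\mathbf x)\|_F^2=\mathrm E\|\boldsymbol\omega_1+\dots+\boldsymbol\omega_k\|_2^4\le3k^2b^4,\qquad b^4:=\mathrm E\|\boldsymbol\omega\|_2^4. \tag{12}
$$

The stationary covariances below are trigonometric polynomials or Gaussian kernels, so their processes have smooth paths. Taking powers to suppress correlations parallels amplification in locality-sensitive hashing [Indyk and Motwani, 1998].

**Lemma A.5.** *For each $u\ge1$, there are such a covariance $\kappa$ with $b\le Cu^{1/d}$ and a number $\eta\in[1/(2d),1/2]$ for which $\log a(u)\le5\log(1/\eta)$ and*

$$
\mathrm{vol}\{\mathbf x\in\mathbb X:|\kappa(\mathbf x-\mathbf x')|>\eta\}\le\frac1{10u}\quad\text{for every }\mathbf x'.
$$

*Proof.* Note that $\log(20u)\le3\log(eu)$.

If $\log(20u)\le d/8$, take $\kappa(\mathbf t)=d^{-1}\sum_i\cos(2\pi t_i)$ and $\eta^2=2\log(20u)/d$. Then $b=2\pi$, and Hoeffding's inequality bounds the volume by $2e^{-d\eta^2/2}=1/(10u)$. Also, $a(u)\le2+6\eta^{-2}\le\eta^{-5}$.

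Otherwise, take $\eta=1/2$ and $\kappa(\mathbf t)=\exp\{-\|\mathbf t\|_2^2/(dr^2)\}$, where $r=(10u)^{-1/d}/5$. Then $b^4\le12/r^4$ and $a(u)\le26\le\eta^{-5}$. The set in question lies in a ball of radius $r\sqrt d$. For every $r>0$, such a ball has volume at most

$$(\sqrt{2\pi e}\,r)^d\le(5r)^d, \tag{13}$$

which here equals $1/(10u)$. □

Small correlations alone do not give a lower bound when there is little noise. A design may contain tight clusters, and large weights can then extract derivatives of the surface. The next lemma provides a $C^2$ perturbation that penalizes such weights at every scale. Its proof combines a telescoping of Taylor polynomials in the style of Whitney [1934] with diagonally shifted grids as in Chan [1998]. What we need is that the loss is only polynomial in $m$, with no separation condition on the points.

**Lemma A.6.** *There is an absolute constant $C_1$ with the following property. For $m\ge8d$, there is a centered Gaussian process $\Gamma$ on $\mathbb R^d$ with $C^2$ paths and*

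$$\mathrm E\,\Gamma(\mathbf z)^2+\mathrm E\|\nabla^2\Gamma(\mathbf z)\|_F^2\le1\quad\text{for all }\mathbf z,$$

*such that, for all points $\mathbf z_1,\dots,\mathbf z_m$ and weights $w_1,\dots,w_m$,*

$$
\Big|\sum_iw_i\psi(\mathbf z_i)\Big|\le m^{C_1}\epsilon\ \mathrm{Var}\Big(\sum_iw_i\Gamma(\mathbf z_i)\Big)^{1/2}
$$

*whenever $\psi\in C^3(\mathbb R^d)$ and its partial derivatives of orders $0$ to $3$ are bounded in absolute value by $\epsilon$ within distance $1/m$ of these points.*

*Proof.* **Construction.** Put $J=2md+1$ and $\delta_l=J^{-l-1}$ for $l\ge0$. For $t=0,\dots,J-1$, let $\mathcal G_{l,t}$ be the grid of closed cubes of side $\delta_l$ with corners in $\delta_l(\mathbb Z^d+(t/J)\mathbf 1)$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/J,1-1/J]$, with $|\chi'|\le CJ$ and $|\chi''|\le CJ^2$. For $Q\in\mathcal G_{l,t}$ with lower corner $\mathbf c_Q$, write $\mathbf s=(\mathbf z-\mathbf c_Q)/\delta_l$ and $\chi_{Q,\alpha}(\mathbf z)=\mathbf s^\alpha\prod_i\chi(s_i)$. With independent standard normal coefficients, define

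$$
\Gamma_0=\sum_{l\ge0}\delta_l^{5/2}\sum_{t=0}^{J-1}\ \sum_{Q\in\mathcal G_{l,t}}\ \sum_{|\alpha|\le2}\xi_{l,t,Q,\alpha}\,\chi_{Q,\alpha}.
$$

At any point, at most $J(d+1)^2$ functions of level $l$ contribute. Each is bounded by one and has second partial derivatives bounded by $CJ^2\delta_l^{-2}$. Consequently,

$$
\mathrm E\,\Gamma_0(\mathbf z)^2+\mathrm E\|\nabla^2\Gamma_0(\mathbf z)\|_F^2\le Cd^4J^5\sum_l\delta_l\le m^{C}.
$$

Fix $d$, $m$ and a bounded set. Level $l\ge1$ involves $e^{O(l)}$ coefficients on this set, and by the Borel–Cantelli lemma their largest absolute value is almost surely $O(\sqrt l)$. The $C^2$ norm of level $l$ is thus $O(\sqrt{l\delta_l})$, which is summable. Hence $\Gamma_0$ has $C^2$ paths. Dividing it by a fixed power of $m$ gives $\Gamma$.

**Choice of grids.** Fix the points. Each of their $md$ coordinates is at distance less than $\delta_l/J$ from a wall of $\mathcal G_{l,t}$ for at most two values of $t$. So at each level some shift keeps every point at least $\delta_l/J$ from all walls. Fix such a shift, and call a cube of that grid *occupied* if it contains one of the points.

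On these points, $\chi_{Q,\alpha}=\mathbb I_Q\,\mathbf s^\alpha$. Each occupied cube has diameter at most $\sqrt d/J\le1/m$. Since $\delta_l=\delta_{l-1}/J$, each occupied cube $Q$ of level $l\ge1$ lies in an occupied cube $Q'$ of level $l-1$.

Write $w(f)=\sum_iw_if(\mathbf z_i)$ and $\varsigma^2=\mathrm{Var}\,w(\Gamma_0)$. Independence of the coefficients gives

$$|w(\chi_{Q,\alpha})|\le\delta_l^{-5/2}\varsigma. \tag{14}$$

**Telescoping.** For an occupied cube $Q$, let $\mathcal T_Q$ be the quadratic Taylor polynomial of $\psi$ at $\mathbf c_Q$. When $Q$ has level zero, set $\mathcal T_{Q'}=0$. In the coordinates of $Q$, expand

$$\mathcal T_Q-\mathcal T_{Q'}=\sum_{|\alpha|\le2}\beta_{Q,\alpha}\mathbf s^\alpha .$$

For $l\ge1$, Taylor's theorem in $Q'$ gives

$$
|\beta_{Q,\alpha}|\le\epsilon\,\delta_l^{|\alpha|}(d\delta_{l-1})^{3-|\alpha|}\le\epsilon(dJ)^3\delta_l^3 .
$$

The final bound also holds for $l=0$, where $|\beta_{Q,\alpha}|\le\epsilon$.

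At each $\mathbf z_i$, the differences $\mathcal T_Q-\mathcal T_{Q'}$ over the cubes containing it sum to $\psi(\mathbf z_i)$. There are at most $m$ occupied cubes per level, so (14) yields

$$
|w(\psi)|\le\sum_l\sum_{Q\text{ occupied}}\sum_{|\alpha|\le2}|\beta_{Q,\alpha}|\,|w(\chi_{Q,\alpha})|
\le m(d+1)^2(dJ)^3\,\epsilon\,\varsigma\sum_l\delta_l^{1/2}\le m^C\epsilon\,\varsigma .
$$

Replacing $\Gamma_0$ by $\Gamma$ changes only the absolute exponent. □

### A.3 Proofs of the Theorems

**Proof of Theorem 5.1**

Let $Q_l$ be the level-$l$ box containing $\mathbf x$. Let $\mathcal E_l(\mathbf x)$ be the mean squared error of Steps 2–4 applied to $T$ independent uniform points in $Q_l$. We claim that

$$
\mathrm E(\hat y(\mathbf x)-y(\mathbf x))^2\le\mathcal E_0(\mathbf x)+\sum_{l\ge1}e^{-2^{l+1}}\mathcal E_l(\mathbf x). \tag{15}
$$

Given the set of indices of the design points in $Q_l$, those points are independent and uniform in $Q_l$. This accounts for the term $l=0$.

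If a level $l\ge1$ is selected, the following event occurs: $Q_l$ contains at least $T$ points, and fewer than $T$ of its points after the first $T$ lie in $Q_{l-1}$. Given the index set, this event is independent of the first $T$ points and their outputs. The contribution of level $l$ is therefore at most $\mathcal E_l(\mathbf x)$ times the probability of the event.

The event implies that $Q_{l-1}$ contains fewer than $2T$ points. Level $l\ge1$ exists only if $|\mathbf h|<1$, and then $n|\mathbf h|\ge4T$. Volumes at least double between levels, so the expected count in $Q_{l-1}$ is at least $2^{l+1}T$. Chernoff's inequality bounds the probability by $\exp(-2^{l+1}T/8)$. Since $T\ge8$, this proves (15).

For a level-$l$ box $Q$, let $f_Q$ be $y$ in the rescaled coordinates. The chain rule gives

$$\sum_Q\mathrm{vol}(Q)\,S(f_Q)^2\le16^lB_{\mathbf h}^2 .$$

Integrate (15), apply (9) in every box, and use $\sum_l16^le^{-2^{l+1}}<\infty$. □

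**Proof of Theorem 5.2: upper bound**

Fix $\theta\in[\theta_0,1]$ and use the parameters of Section 6. By (5), $B_{\mathbf h}^2\le CL^2u^{-4/d}$. In view of Theorem 5.1, it suffices to prove

$$
W\le C\theta,\qquad k^{-2}+W\le C\big(\log a(u)/\lambda(v)\big)^2. \tag{16}
$$

The value of $\rho$ in (6) satisfies $2e/\rho\le16\sqrt{a(u)}\le a(u)^5$.

Suppose first that (6) gives $k\ge1$. Then $k\ge\lambda(v)/(80\log a(u))$ and $A^2\le e^{\lambda(v)/4}$. Using (5), we also have

$$
\frac1m\le e\theta e^{-\lambda(v)},\qquad
\frac{e^{4\rho^2d}}{nh^d}=\frac{\theta e^{\lambda(u)/2}}{uh^d}\le e\theta e^{-\lambda(u)/2}.
$$

Since $\lambda(u)\ge\lambda(v)\ge k$, it follows that $W\le2e\theta e^{-\lambda(v)/4}\le C\theta/k^2$. This proves (16).

Otherwise $\lambda(v)<40\log a(u)$, so only $W\le C\theta$ needs proof. Put $\lambda'=\lambda(n/m)$. With the choice (7),

$$
W=32e^2\,\frac d{\lambda'}\left(\frac1m+\frac{e^{\lambda'/2}}{nh^d}\right),\qquad \frac d{\lambda'm}\le\theta_0\le\theta .
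$$

If $h=1$, then $e^{\lambda'/2}/n\le e/m$. If $h<1$, then

$$\frac d{\lambda'}\cdot\frac{e^{\lambda'/2}}{nh^d}\le\frac{d\,e^{d/2}}{32^d}\,\theta\le\theta .$$

In both cases $W\le C\theta$. □

**Proof of Theorem 5.2: lower bound**

We prove three inequalities:

$$\mathcal R\ge c\tau^2\theta_0, \tag{17}$$

$$\mathcal R\ge c\min\{L^2\Phi(n\theta,m\theta),\ \tau^2\theta\}\quad\text{for all }\theta\in[\theta_0,1], \tag{18}$$

$$\mathcal R\ge cL^2\Phi(n,m). \tag{19}$$

They imply the theorem. Indeed, $F(\theta)=L^2\Phi(n\theta,m\theta)$ is continuous. If $F(\theta_0)\le\tau^2\theta_0$, use (17). If $F(1)\ge\tau^2$, use (19). Otherwise $F(\theta)=\tau^2\theta$ at some intermediate point, where (18) applies.

We will also use the following observation. For $u=n\theta$ and $v=m\theta$ with $\theta\ge\theta_0$, we have $u\ge n/m$. Hence $a(u)\le1+m\theta_0\le1+v$, and

$$\log a(u)\le\log(ev). \tag{20}$$

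*Proof of (17).* Write $\tilde{\mathbf x}=\mathbf x-\frac12\mathbf 1$. Take $G(\mathbf x)=100\tau(\xi_0+\boldsymbol\xi^\top\tilde{\mathbf x})$ with independent standard normal coefficients. Its Hessian vanishes.

Fix a design, and put $U_i=\tilde{\mathbf x}_i^\top\tilde{\mathbf x}$. For uniform $\mathbf x$, Hoeffding's lemma shows that $U_i$ is sub-Gaussian with variance proxy $d/16$. Thus $\mathrm Ee^{4U_i^2/d}\le\sqrt2$. By Markov's inequality and (13), on a set of volume at least $0.8$,

$$\sum_{i=1}^ne^{4U_i^2/d}\le15n,\qquad\|\tilde{\mathbf x}\|_2^2\ge d/2500 .$$

On this set, Jensen's inequality gives $\sum_{i\in I}U_i^2\le(md/4)\log(15n/m)$ for every set $I$ of $m$ indices.

The variance in the definition of $\mathcal V_G$ equals

$$
10^4\tau^2\Big\{\Big(1-\sum_iw_i\Big)^2+\Big\|\tilde{\mathbf x}-\sum_iw_i\tilde{\mathbf x}_i\Big\|_2^2\Big\}.
$$

It is at least $\tau^2$ unless both $\sum_iw_i\ge1/2$ and $\sum_iw_iU_i\ge\|\tilde{\mathbf x}\|_2^2/2$. When both hold, the Cauchy–Schwarz inequality gives

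$$\|\mathbf w\|_2^2\ge\max\Big\{\frac1{4m},\ \frac{cd}{m\log(en/m)}\Big\}\ge c\theta_0 .$$

Thus $\mathcal V_G\ge c\tau^2\theta_0$ on the set, and Lemma A.4 applies.

*Proof of (18).* We may assume $\tau>0$. We first construct a stationary Gaussian process $G_0$ with unit variance and covariance $\kappa_0$ that has two properties. The first is $\mathrm E\|\nabla^2G_0\|_F^2\le C/\Phi(u,v)$. The second is that, for every design, on a set of volume at least $0.9$,

$$
\sum_{i\in I}\kappa_0(\mathbf x-\mathbf x_i)^2\le2/\theta\quad\text{whenever }|I|\le m. \tag{21}
$$

Suppose that $\log(ev)\le d$. Take $\kappa$ and $\eta$ from Lemma A.5, and let $\kappa_0=\kappa^k$ with $k=\lceil\log(ev)/\log(1/\eta)\rceil$. By (20), $k\le6\log(ev)/\log a(u)$, so (12) gives the first property. By Markov's inequality, on a set of volume at least $0.9$, at most $1/\theta$ design points have $|\kappa(\mathbf x-\mathbf x_i)|>\eta$. The other terms in (21) sum to at most $m\eta^{2k}\le m/v=1/\theta$.

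Suppose instead that $\log(ev)>d$. Then $a(u)\le3$ and $\Phi(u,v)\le2u^{-4/d}/d^2$. Put $q=\lceil10u^{1/d}\rceil$ and $D=(2q+1)^d\ge10u$, and take

$$
\kappa_0(\mathbf t)=\frac1D\sum_{\mathbf j\in\{-q,\dots,q\}^d}\cos(2\pi\mathbf j^\top\mathbf t). \tag{22}
$$

Then $\mathrm E\|\nabla^2G_0\|_F^2\le(2\pi q)^4d^2\le C/\Phi(u,v)$. Since $\int_{\mathbb X}\kappa_0(\mathbf x-\mathbf x_i)^2d\mathbf x=1/D$, Markov's inequality gives (21).

Now let $G=\sqrt s\,G_0$, where $s=\min\{cL^2\Phi(u,v),\tau^2\theta/4\}$ and $c$ is small enough for Lemma A.4. Expand the variance in $\mathcal V_G$ and drop the nonnegative term $\mathrm{Var}\sum_iw_iG(\mathbf x_i)$. Wherever (21) holds,

$$
\mathcal V_G(\mathbf x)\ge\min_{\mathbf w}\Big\{s-2s\sum_iw_i\kappa_0(\mathbf x-\mathbf x_i)+\tau^2\|\mathbf w\|_2^2\Big\}\ge s-\frac{2s^2}{\tau^2\theta}\ge\frac s2 .
$$

Lemma A.4 proves (18).

*Proof of (19).* By scaling and Lemma A.4, it suffices to find $G$ with $\mathrm E\|\nabla^2G\|_F^2\le C/\Phi(n,m)$ such that, for every design, on a set of volume at least $1/2$,

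$$
\mathrm{Var}\Big(G(\mathbf x)-\sum_iw_iG(\mathbf x_i)\Big)\ge\frac14 \tag{23}
$$

for all $\mathbf w$ with at most $m$ nonzero entries.

If $\log(em)>d$, we use the usual dimension count. Take the process with covariance (22) and $u=n$. It can be written as $G(\mathbf x)=D^{-1/2}\boldsymbol\xi^\top\mathbf e(\mathbf x)$, where $\boldsymbol\xi$ is standard normal and the $D$ entries of $\mathbf e$ are orthonormal on $\mathbb X$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf e(\mathbf x_1),\dots,\mathbf e(\mathbf x_n)$. The variance in (23) is at least $1-\|\Pi\mathbf e(\mathbf x)\|_2^2/D$. The subtracted term has integral at most $n/D\le1/10$, so (23) holds on a set of volume at least $0.8$.

Now suppose that $\log(em)\le d$. Take $\kappa$, $b$ and $\eta$ from Lemma A.5 with $u=n$. For an absolute constant $C_2$ to be chosen, put

$$k=3+\lceil C_2\log(em)/\log(1/\eta)\rceil .$$

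Let $G_0$ have covariance $\kappa^k$, let $\Gamma$ be an independent process from Lemma A.6, and set

$$G(\mathbf x)=G_0(\mathbf x)+\Gamma(b\mathbf x).$$

By (20), $k\le C\log(em)/\log a(n)$. Hence (12) gives $\mathrm E\|\nabla^2G\|_F^2\le(3k^2+1)b^4\le C/\Phi(n,m)$.

On a set of volume at least $0.9$, all design points satisfy $|\kappa(\mathbf x-\mathbf x_i)|\le\eta$. Fix such an $\mathbf x$, and put $\mathbf z_i=b\mathbf x_i$. By the definition of $b$, the function $\mathbf z\mapsto\kappa(\mathbf x-\mathbf z/b)$ is 1-Lipschitz, and its partial derivatives up to order three are bounded by one. Within distance $1/m$ of the $\mathbf z_i$, its absolute value is at most

$$\eta+1/m\le5\eta/4\le\sqrt\eta ,$$

because $m\ge8d$ and $1/(2d)\le\eta\le1/2$. In that region, the partial derivatives of orders $0$ to $3$ of $\psi(\mathbf z)=\kappa(\mathbf x-\mathbf z/b)^k$ are therefore bounded by

$$
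\epsilon=k^3\eta^{(k-3)/2}\le C\eta^{(k-3)/4}\le C(em)^{-C_2/4}.
$$

Here $C$ does not depend on $C_2$, so we can choose $C_2$ to make $m^{C_1}\epsilon\le1/4$.

Consider any $\mathbf w$ with at most $m$ nonzero entries. There are two cases.

- If $\sum_iw_i\psi(\mathbf z_i)\le1/2$, then $G_0(\mathbf x)-\sum_iw_iG_0(\mathbf x_i)$ has covariance at least $1/2$ with $G_0(\mathbf x)$. Its variance is thus at least $1/4$.
- Otherwise, Lemma A.6 shows that $\sum_iw_i\Gamma(\mathbf z_i)$ has standard deviation at least $2$. Since $\Gamma(b\mathbf x)$ has standard deviation at most $1$, their difference has variance at least $1$.

The two processes are independent, so (23) holds in either case. This proves (19) and the theorem. □

**Proof of Theorem 5.3**

The parameters of Section 6 satisfy $k\le d$ and $\rho^2\ge1/(8d)$, so $A\le C_d$. By (16), $W\le C\theta$. After subtracting the linear Taylor polynomial at $\mathbf x_0$, the surface is bounded on the level-$l$ box by $d\,4^lh^2\sup_{\mathbb X}\|\nabla^2y\|_F$. Substituting (10) into (15) and using (5) gives (4).

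For $\theta=\max\{\theta_0,n^{-1/2}\}$, we have $n\theta\to\infty$ and $\theta/R\le(d+1)/(mR)+n^{-1/2}$. This proves sufficiency.

For necessity, let $y$ be a constant drawn from the standard normal law. After reading at most $m$ design points, its conditional law is Gaussian with variance at least $(1+mR/\sigma^2)^{-1}$. If $mR$ is bounded along a subsequence, then along it the error exceeds a fixed positive number with probability at least $0.9$. By dominated convergence, this contradicts consistency for every constant. □

**Proof of Theorem 5.4**

Since $m\to\infty$, the second condition is equivalent to $\theta_0/R\to0$.

The first condition is equivalent to $\Phi(n,m)\to0$. Along indices with $\log n\ge d$, both statements hold automatically. Along the remaining indices, $n^{-4/d}\asymp1$ and $\lambda(m)\asymp\log m$, so

$$\Phi(n,m)\asymp\left(\frac{\log(2+d/\log n)}{\log m}\right)^2 .$$

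Necessity now follows from (17) and (19).

For sufficiency, fix $\epsilon\in(0,1)$ and take $\theta=\max\{\theta_0,\epsilon\}$. For large $d$, we have $\log(em\epsilon)\ge\frac12\log(em)$, and likewise for $n$. As $\Phi$ is nonincreasing in each argument,

$$\Phi(n\theta,m\theta)\le\Phi(n\epsilon,m\epsilon)\le C\epsilon^{-4}\Phi(n,m)\to0 .$$

Theorem 5.2 gives $\limsup\mathcal R\le C\sigma^2\epsilon$. Letting $\epsilon\to0$ completes the proof. □
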